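# Exact Multivariate 2-Microaggregation: Quartic Time in General, Near-Quadratic Time in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microaggregation protects a numerical dataset by splitting it into groups of at least $k$ records and publishing the group centroids. The information lost is measured by the within-groups sum of squares $SSE$. For $k=2$ and $n$ records, Domingo-Ferrer and Sebé gave a 2-approximation running in $O(n^4)$ time. Polynomial-time exact solutions can be derived from general algorithms for simplex matching or graph factors, but the time bounds known to us are much larger. We give a deterministic algorithm that finds the *minimum* $SSE$ for $k=2$ with $O(n^4+n^2p)$ arithmetic operations, where $p$ is the number of attributes. For every fixed $p$, the cost drops to $O(n^2\log^2 n)$. We also show that, for $p=n$, no exact algorithm runs in $O(n^{3-\varepsilon})$ time unless all-pairs shortest paths can be computed in truly subcubic time.

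**Keywords:** Clustering, Statistical disclosure control, Microaggregation, Weighted matching, Simplex matching.

## 1 Introduction

Microaggregation [4, 5] is a masking method used in statistical disclosure control. The records of a dataset are divided into small groups, and the centroid of each group is released in place of its members. When all groups have at least $k$ members, the released data are $k$-anonymous [8]. Once $k$ has been chosen, the task of the data protector is to distort the data as little as possible.

Let $\mathbf X$ consist of $n\ge2$ records in $\mathbb R^p$, possibly with repeated values. A *$k$-partition* of $\mathbf X$ is a partition into groups of size at least $k$. A group $G$ with centroid $c(G)$ causes the loss

$$SSE(G)=\sum_{x\in G}\|x-c(G)\|^2=\frac1{|G|}\sum_{\{x,y\}\subseteq G}\|x-y\|^2, \tag{1}$$

and $SSE(P)$ is the sum of the losses of the groups of $P$. Splitting a group never increases the loss. Hence some optimal $k$-partition $P^{opt}$ has only groups of sizes $k$ to $2k-1$ [5].

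Finding $P^{opt}$ is NP-hard for $k=3$ [19] and for every $k\ge4$ [23]. Approximation ratios $O(k^3)$ and $O(k^2)$ were obtained in [7] and [17]. For $k=2$, Domingo-Ferrer and Sebé [6] used a minimum-weight $[1,2]$-factor to guarantee $SSE(P)\le2\cdot SSE(P^{opt})$ in $O(n^4)$ time. Recent work still quotes this guarantee [12].

### 1.1 Contribution and plan of this paper

More than [6] is implicit in the matching literature. By Equation (1), 2-microaggregation is a case of *simplex matching*, which Anshelevich and Karagiozova [1] solve in weakly polynomial time. Blocki and Williams [2] used this route for 2-anonymity by suppression and generalization. Strongly polynomial algorithms follow from the work of Pap [20] and Szabó [22] on graph factors, and from the algorithm of Shao and Živný [21], which takes $O(N^6)$ time on $N$ vertices. The direct encoding as a factor problem has a vertex for each triple of records, so $N=\Theta(n^3)$ and the last bound becomes $O(n^{18})$.

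We therefore do not claim polynomial solvability as new. Our contribution is that the factor 2 of [6] can be removed within the time bound stated there, and much faster in fixed dimension:

- An optimal 2-partition can be found in $O(n^4+n^2p)$ time (Theorem 1). In fact, every feasible simplex matching instance on $n$ vertices, with real weights, is solved in $O(n^4)$ time.
- For fixed $p$, an optimal 2-partition can be found in $O(n^2\log^2n)$ time (Theorem 2). The hidden constant depends on $p$.
- For $p=n$, an exponent below 3 would give a truly subcubic algorithm for all-pairs shortest paths (Theorem 3).

The upper bounds count arithmetic operations and comparisons, and do not depend on the magnitude of the data.

We build on several earlier ideas. The algorithm extends that of Edmonds [9] by capping the dual value of each blossom, much as in prize-collecting primal-dual methods [14]. Lemma 1 is a weighted counterpart of a fact behind the unweighted packing algorithms of Cornuéjols, Hartvigsen and Pulleyblank [3] and of Hell and Kirkpatrick [15]. It is also close to the structural theorem of [21]. Setting large blossoms aside, because few of them can be disjoint, is a device known from scaling algorithms for matching (see [11] and its successors). Reading the optima of all vertex-deleted subgraphs from one dual solution appears in [10], and the cones of Section 5 go back to Yao [25].

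Section 2 recalls the matching tools we need. Section 3 states the algorithm, which is analyzed in Section 4. Section 5 treats a fixed number of attributes, Section 6 proves the lower bound, and Section 7 lists what remains open.

## 2 Background: simplex matching and blossoms

Let $\mathbf G=(V,E)$ be a graph with $n$ vertices and $m$ edges. Each edge has a real weight $w(e)$. Each triangle has a weight $w(xyz)\in\mathbb R\cup\{\infty\}$, available in constant time, such that

$$w(xy)+w(yz)+w(xz)\le 2\,w(xyz). \tag{2}$$

In Sections 2 to 4, a *partition* of $U\subseteq V$ is a partition into edges and triangles, which we call its groups. We write $f(U)$ for the minimum weight of a partition of $U$. We write $f_0(U)$ and $f_1(U)$ for the minimum over partitions with no triangle and with exactly one triangle, respectively. An empty minimum is $\infty$. Simplex matching asks for a partition of $V$ of weight $f(V)$, which we assume to be finite.

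Edmonds' algorithm for minimum-weight perfect matching [9, 18] ignores the triangles. Say that a set $S$ *splits* a set $A$ if $\emptyset\ne A\cap S\ne A$. A *state* of that algorithm consists of the following.

- A laminar family of odd subsets of $V$ that includes all singletons. Its members are *blossoms*, and its maximal members are *nodes*.
- A number $\pi_S$ for each blossom $S$, nonnegative if $|S|>1$, such that $\sum_{S\text{ splits }e}\pi_S\le w(e)$ for every edge $e$. An edge is *tight* if equality holds.
- For each non-singleton blossom, an odd cycle of tight edges through its children.
- A matching $M$ of the nodes by tight edges. A node not met by $M$ is *exposed*.

For any $U\subseteq V$, let $\Pi(U)$ be the sum of $\pi_S$ over the blossoms $S\subseteq U$.

A *search* grows one alternating tree from an exposed node $R$. Nodes at even depth are *outer* and nodes at odd depth are *inner*. A clock $t$ starts at 0. As it runs, $\pi$ increases at unit rate on outer nodes and decreases at unit rate on inner nodes. The clock pauses for three kinds of *steps*:

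- *grow* adds two matched nodes to the tree;
- *shrink* merges an odd cycle of nodes into a new outer node with $\pi=0$;
- *expand* removes a non-singleton inner node with $\pi=0$ and updates the tree with its children.

The search stops when a tight edge joins an outer node to another exposed node, so that $M$ can be augmented. If this never happens, the clock runs forever after the last step. We use the following standard facts.

**(F1)** $f_0(U)\ge\Pi(U)$ for every $U\subseteq V$.

**(F2)** $f_0(U)=\Pi(U)$ if $U$ is a union of nodes paired off by tight edges. The same holds if $U=B-v$ for a blossom $B$ and $v\in B$. The matchings can be read from the state.

**(F3)** During a search, an outer node remains outer until it is absorbed into a larger outer node, and the other exposed nodes are untouched. Let $U_R$ be the set of vertices outside those other exposed nodes. Then $\Pi(U_R)$ increases at unit rate. For any outer node $B$, switching $M$ along the tree path to $B$ pairs off all nodes in $U_R$ except $B$. We call this *exposing* $B$.

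**(F4)** A search has $O(n)$ steps. It can be run in $O(n^2)$ time [18], or in $O((n+m)\log n)$ time [13]. Any intermediate state can be recovered within the same bound by running it again.

## 3 An exact algorithm for 2-microaggregation

Call a state *admissible* if $\Pi(B)\le f_1(B)$ for every blossom $B$. A blossom is *saturated* if equality holds. A saturated node need not be matched, because it can be partitioned internally at a cost equal to its dual value. The *deadline* of an outer node $B$ is

$$\theta(B)=t+f_1(B)-\Pi(B).$$

This number does not change while $B$ is an outer node. It is the time at which $B$ would become saturated.

Computing $f_1(B)$ is expensive, and the algorithm limits this expense in two ways. It searches without regard to deadlines and checks them afterwards. It also suspends a search as soon as a large outer node appears, doubling the size limit from stage to stage.

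**Algorithm 1 (2-μ-Exact)**

1. *Let $\mathbf G$ be the complete graph on the records. Give each edge and each triangle its $SSE$ as weight.*
2. *Start with singleton blossoms, $M=\emptyset$ and $\pi_{\{v\}}=\frac12\min_e w(e)$ for all $v$. No node is marked.*
3. *For $s=1,2,4,\dots,2^{\lceil\log_2n\rceil}$, run the following stage. While there is an exposed unmarked node $R$ with $|R|\le s$, run a phase:*

   (a) *Search from $R$ until an augmentation is possible or the next step would create an outer node with more than $s$ vertices. Leave that operation pending. Let $\tau$ be the clock value, with $\tau=\infty$ if neither event ever occurs.*

   (b) *Compute $f_1(B)$ for the current outer nodes $B$. Let $\theta^*$ be their least deadline.*

   (c) *If $\theta^*\ge\tau$, perform the pending operation. If it is an augmentation, remove any mark from the node reached. Otherwise, expose an outer node with more than $s$ vertices.*

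   (d) *If $\theta^*<\tau$, return to the last state of the search with clock value $\theta^*$. Compute $f_1$ for its outer nodes. Expose a saturated one and mark it.*
4. *Partition each exposed node $B$ at weight $f_1(B)$, and match the remaining vertices using (F2). Microaggregate $\mathbf X$ with the resulting groups.*

By Equation (1), the left side of (2) equals $\frac32w(xyz)$ for the weights of Step 1, so (2) holds. Steps 2 to 4 apply to any instance of Section 2.

## 4 Optimality and running time

We show first that one triangle per blossom is enough, and deduce that admissible states give lower bounds. We then analyze a phase and the computation of $f_1$, and end with the theorem. To *switch* a matching along an alternating path is to exchange its edges on the path for the other edges of the path.

**Lemma 1.** *Let $B\subseteq V$ have odd size, and suppose that $f(B-v)=f_0(B-v)<\infty$ for every $v\in B$. Then $f(B)=f_1(B)$.*

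**Proof:** Clearly $f(B)\le f_1(B)$, so assume $f(B)<\infty$. Let $P$ be a minimum-weight partition of $B$ with as few triangles as possible. It has at least one, since $|B|$ is odd.

For each triangle $xyz$ of $P$, let $\sigma\ge0$ be its slack in (2). Put $a_x=w(xyz)-w(yz)-\sigma/3$, and define $a_y$ and $a_z$ symmetrically. Then

$$a_x+a_y+a_z=w(xyz),\qquad w(yz)\le a_y+a_z, \tag{3}$$

and likewise for the other two edges.

Write $g(v)=f_0(B-v)$. Among all vertices in triangles of $P$, choose $x$ to minimize $a_x+g(x)$. Let $T=xyz$ be its triangle, and let $N$ be a perfect matching of $B-x$ of weight $g(x)$.

Starting at $y$, follow the maximal path $Q$ that alternates between edges of $N$ and two-element groups of $P$. It never visits $x$. It therefore ends with an edge of $N$, at a vertex $u\notin\{x,y\}$ that lies in a triangle of $P$. Put $\delta=w(Q\cap N)-w(Q\cap P)$.

i) Suppose that $u$ lies in a triangle $T'\ne T$. Switching $N$ along $Q$ and adding $xy$ gives a perfect matching of $B-u$. By (3) and the choice of $x$,

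$$g(u)\le g(x)-\delta+a_x+a_y\le g(u)+a_u+a_y-\delta .$$

Thus $\delta\le a_u+a_y$. Now switch $P$ along $Q$, and replace $T$ and $T'$ by the edges $T-y$ and $T'-u$. By (3), the new partition of $B$ weighs at most $w(P)+\delta-a_y-a_u\le w(P)$. It has fewer triangles, a contradiction.

ii) Hence $u=z$. Switching $P$ along $Q$ and deleting $T$ gives a partition of $B-x$, so

$$w(P)+\delta-w(T)\ge f(B-x)=g(x).$$

Switching $N$ along $Q$ and adding $T$ gives a partition of $B$ with exactly one triangle. Its weight is $g(x)-\delta+w(T)\le w(P)$. □

**Lemma 2.** *In an admissible state, $\Pi(U)\le f(U)$ for every $U\subseteq V$.*

**Proof:** i) We first prove the inequality under the assumption that $\Pi(S)\le f(S)$ for every blossom $S\subseteq U$.

A set that splits a triangle splits exactly two of its edges. By (2), every edge or triangle $G$ therefore satisfies

$$w(G)\ge\sum_{S\text{ splits }G}\pi_S. \tag{4}$$

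Take a partition $P$ of $U$. Call a blossom *closed* if it is a union of groups of $P$, and let $C_1,\dots,C_r$ be the maximal closed blossoms. They are disjoint, and the groups inside $C_i$ weigh at least $f(C_i)\ge\Pi(C_i)$.

Add (4) over the remaining groups. The singletons that appear are precisely those of $U\setminus\bigcup C_i$, once each. A non-singleton blossom $S\subseteq U$ contained in no $C_i$ is not closed, so it splits some group. That group is a remaining one, because each $C_i$ is either contained in $S$ or disjoint from it. So $\pi_S$ appears at least once. All further terms are nonnegative, and we get $w(P)\ge\Pi(U)$.

ii) We now prove $\Pi(B)\le f(B)$ for every blossom $B$, by induction on $|B|$. For $v\in B$, part i) applies to $B-v$. Together with (F2), it gives

$$f(B-v)\ge\Pi(B-v)=f_0(B-v)\ge f(B-v).$$

Lemma 1 and admissibility now give $f(B)=f_1(B)\ge\Pi(B)$. So the assumption in i) holds for every $U$. □

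**Lemma 3.** *A phase that starts in an admissible state is well defined and ends in an admissible state. It reduces the number of exposed unmarked nodes with at most $s$ vertices.*

**Proof:** We begin with two observations.

First, steps preserve admissibility. Only a shrink step creates a blossom $B'$. Just before it, Lemma 2 gives $\Pi(B')\le f(B')\le f_1(B')$, and the step sets $\pi_{B'}=0$. Moreover, $\Pi(S)$ increases only while the blossom $S$ is an outer node. So admissibility can be lost only when the clock runs past the deadline of an outer node.

Second, deadlines do not increase under shrinking. Suppose that an outer node $B$ is absorbed into $B'$. The other children of $B'$ are paired off by tight edges of its cycle. By (F2), at that moment,

$$f_1(B')\le f_1(B)+\Pi(B'\setminus B),\qquad \Pi(B')=\Pi(B)+\Pi(B'\setminus B).$$

Hence $\theta(B')\le\theta(B)$. By (F3), every node that is outer at some moment of Step 3(a) thus has deadline at least $\theta^*$.

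i) Let $\theta^*\ge\tau$. No deadline is passed, so all states of the search are admissible. If $\tau$ were infinite, $\Pi(V)$ would grow without bound, contrary to Lemma 2 and $f(V)<\infty$. So there is a pending operation, and Step 3(c) preserves admissibility.

ii) Let $\theta^*<\tau$. Then the search does lose admissibility. Hence it passes through an admissible state, at some time $t_1$, in which an outer node $B_1$ is saturated. We have $\theta^*\le\theta(B_1)=t_1$.

For the reverse inequality, let $\Pi_0$ be the initial value of $\Pi(U_R)$, so that its value at time $t$ is $\Pi_0+t$. Let $B^*$ attain $\theta^*$ in Step 3(b). Exposing $B^*$ in that state and using (F2) gives

$$f(U_R)\le\Pi(U_R)-\Pi(B^*)+f_1(B^*)=\Pi_0+\theta^*.$$

Lemma 2, applied at time $t_1$, gives $\Pi_0+t_1\le f(U_R)$. Thus $t_1=\theta^*$.

Further steps at time $\theta^*$ preserve admissibility. After them, the outer node containing $B_1$ has deadline at most $\theta^*$, so it is saturated. Step 3(d) is therefore possible and ends in an admissible state.

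In both cases, the exposed node $R$ disappears or gives way to one that is marked or has more than $s$ vertices. No other exposed node is created. □

**Lemma 4.** *Let $B$ be a blossom spanning $m_B$ edges. Then $f_1(B)$, and a triangle attaining it when it is finite, can be found with $m_B$ searches in graphs with $|B|+2$ vertices and $m_B+2$ edges.*

**Proof:** Restrict the state to the subgraph induced by $B$, where $B$ is the only node. Fix an edge $xy$ of this subgraph. Add vertices $x',y'$ and edges $xx',yy'$ of weight zero, and choose $\pi_{\{x'\}}$ and $\pi_{\{y'\}}$ to make these edges tight. Let $M=\{xx'\}$ and $B^+=B\cup\{x',y'\}$. Search from $\{y'\}$, the only exposed node, until no step remains.

For $v\in B\setminus\{x,y\}$, every perfect matching of $B^+-v$ uses both new edges. Hence $f_0(B\setminus\{x,y,v\})=f_0(B^+-v)$.

If $v$ ends in an outer node, (F1)–(F3) show that this value is

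$$\Pi(B^+-v)=\Pi(B^+)-\sum_{S\ni v}\pi_S .$$

Otherwise this expression grows without bound as the clock runs, and the value is $\infty$ by (F1). One traversal of the laminar family gives these values for all $v$. Finally, minimize $w(xyv)+f_0(B\setminus\{x,y,v\})$ over all edges $xy$ and all triangles $xyv$ in $B$. □

**Theorem 1 (Exact 2-microaggregation).** *Algorithm 2-μ-Exact returns a 2-partition $P$ with $SSE(P)=SSE(P^{opt})$ in $O(n^4+n^2p)$ time.*

*More generally, for any weights satisfying (2) with $f(V)<\infty$, Steps 2 to 4 find a minimum-weight partition in $O(n^4)$ time. If every $U\subseteq V$ spans at most $\kappa|U|$ edges, for a constant $\kappa$, they take $O(n^2\log^2n)$ time.*

**Proof:** The initial state is admissible, since $f_1$ is infinite on singletons. By Lemma 3, each stage terminates in an admissible state in which all exposed unmarked nodes have more than $s$ vertices. After the last stage, all exposed nodes are therefore marked. A marked node is untouched while it stays exposed, so it is still saturated. By (F2), the partition of Step 4 weighs $\Pi(V)$. By Lemma 2, it is optimal.

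Stage 1 has at most $n$ phases. When a later stage $s$ begins, the exposed unmarked nodes are disjoint and have more than $s/2$ vertices each. So every stage has at most $2n/s$ phases. Apart from $O(1)$ searches in $\mathbf G$, a phase applies Lemma 4 to at most two families of disjoint nodes, each node having at most $s$ vertices.

In general, Lemma 4 and (F4) give a cost of $O(|B|^4)$ per node, hence $O(n^2+ns^3)$ per phase. Summing over the powers of two $s<2n$ gives

$$\sum_s O\!\left(\frac{n^3}{s}+n^2s^2\right)=O(n^4).$$

In the sparse case, a node costs $O(|B|^2\log n)$ and a phase costs $O(ns\log n)$. Each of the $O(\log n)$ stages then costs $O(n^2\log n)$.

Step 4 needs one minimum-weight perfect matching inside each marked node, after its best triangle is removed. This takes $O(|B|)$ searches in the node and fits within both bounds. Finally, Step 1 computes the squared distances in $O(n^2p)$ time, and each triangle weight follows from them in constant time. □

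## 5 A fixed number of attributes

In this section $p$ is fixed, and all constants may depend on it. We show that the complete graph of Step 1 can be replaced by a sparse one.

Fix an optimal 2-partition $P^{opt}$ with groups of size 2 or 3. No regrouping into groups of size at least 2 can lower its loss. We use that a group $G$ of diameter $D$ satisfies

$$D^2/2\le SSE(G)\le\sum_{x\in G}\|x-o\|^2\quad\text{for every point } o .$$

Fix also a partition of $\mathbb R^p\setminus\{0\}$ into finitely many polyhedral cones, such that two vectors in the same cone form an angle of at most $60^\circ$. Balls are closed.

**Lemma 5.** *There is a constant $K_0$ such that every ball of radius $r>0$ meets at most $K_0$ groups of $P^{opt}$ with diameter at least $r$.*

**Proof:** Divide the ball into a constant number of cells of diameter at most $r/20$. Write each group in question as $\{a,a+u_1\}$ or $\{a,a+u_1,a+u_2\}$, with $a$ in the ball. Its *type* consists of its size, the cell of $a$ and the cones of the $u_i$, where the zero vector is put in a class of its own. There is a constant number of types, so it suffices to show that no type occurs twice.

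Suppose that $G$, given by $a$ and the $u_i$, has the same type as $H$, given by $b$ and the $v_i$. Let $D\ge r$ be the larger of their diameters, and put $d=a-b$. Then $\|d\|\le r/20$ and $\langle u_i,v_i\rangle\ge\frac12\|u_i\|\|v_i\|$.

i) If the groups are pairs, replace them by $\{a,b\}$ and $\{a+u_1,b+v_1\}$. The loss changes by

$$\|d\|^2+\langle d,u_1-v_1\rangle-\langle u_1,v_1\rangle\le\frac{r^2}{400}+\frac{rD}{10}-\frac{rD}{2}<0 .$$

ii) If they are triples, put $A=SSE(G)+SSE(H)\ge D^2/2$. Consider two regroupings, both containing $\{a,b\}$. The first adds $G-a$ and $H-b$. The second adds $\{a+u_i,b+v_i\}$ for $i=1,2$. By (1), their losses sum to

$$\frac32A+2\|d\|^2+\sum_{i=1}^2\bigl(\langle d,u_i-v_i\rangle-\langle u_i,v_i\rangle\bigr)\le\frac32A+\frac{D^2}{200}+\frac{D^2}{5}<2A .$$

So one of them has loss below $A$.

Both cases contradict optimality. □

Put $K=3K_0+3$. Call a record *$r$-crowded* if more than $K$ records lie within distance $r$ of it.

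**Lemma 6.** *Let $G\in P^{opt}$ have diameter $D>0$, and let $r=D/20$. If $G$ is a pair, at most one of its records is $r$-crowded. If $G$ is a triple, none is.*

**Proof:** Let $x\in G$ be $r$-crowded. At least $K_0+2$ groups meet the ball of radius $r$ around $x$. By Lemma 5, two of them have diameter below $r$. Their union $Y_x$ is disjoint from $G$ and consists of four to six records, all within $2r$ of $x$. Every subset of $Y_x\cup\{x\}$ thus has loss at most $24r^2$.

i) Let $G=\{x,y\}$, with both records $r$-crowded. The sets $Y_x$ and $Y_y$ are disjoint because $4r<D$. The groups $Y_x\cup\{x\}$ and $Y_y\cup\{y\}$ have total loss at most $48r^2<D^2/2=SSE(G)$. This contradicts optimality.

ii) Let $G=\{x,y,z\}$, and pick $u\in Y_x$. Regroup $G\cup Y_x$ either as $\{y,z\}$ and $Y_x\cup\{x\}$, or as $\{x,y\}$, $\{u,z\}$ and $Y_x-u$. Since $\|u-z\|\le\|x-z\|+2r$, the two losses sum to at most

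$$\frac32SSE(G)+2rD+50r^2=\frac32SSE(G)+\frac9{40}D^2<2\,SSE(G).$$

Again one of the regroupings contradicts optimality. □

Let $x$ and $y$ be records with $r=\|x-y\|/20>0$. Call $x$ a *candidate* of $y$ if both of the following hold:

- (a) $x$ is not $r$-crowded;
- (b) at most $K$ records $u$ satisfy $0<\|u-y\|\le r$ with $u-y$ in the cone of $x-y$.

**Lemma 7.** *Every record has $O(1)$ candidates. If two records with different values share a group of $P^{opt}$, one of them is a candidate of the other.*

**Proof:** i) Fix $y$ and a cone, and consider the records $u$ with $u-y$ in that cone. If there are at most $K$, there is nothing to prove for this cone. Otherwise, let $\rho>0$ be the $(K+1)$-th smallest of their distances to $y$. At most $K$ of them are closer than $\rho$. By (b), any other candidate $x$ in the cone satisfies $\rho\le\|x-y\|<20\rho$, and by (a) it is not $(\rho/20)$-crowded.

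Divide the ball of radius $20\rho$ around $y$ into a constant number of cells of diameter at most $\rho/20$. A cell containing such a candidate holds at most $K$ records. This proves the first claim.

ii) If $x$ and $y$ share a triple, Lemma 6 shows that neither is $r$-crowded. This gives both (a) and (b).

Now let $G=\{x,y\}$ be a pair, and put $D=\|x-y\|$. By Lemma 6, we may name its records so that (a) holds. Take a record $u$ as in (b), and let $H\ne G$ be its group. Exchanging $u$ and $y$ while keeping the old centers changes the sum of squares by $2\langle u-y,c(H)-c(G)\rangle$. Moving the centers to the new centroids can only lower it, so this quantity is nonnegative by optimality. Hence

$$\langle u-y,c(H)-y\rangle\ge\tfrac12\langle u-y,x-y\rangle\ge\tfrac14\|u-y\|\,D .$$

It follows that $\|c(H)-y\|\ge D/4$, and so $\|c(H)-u\|\ge D/5>r$. Thus $H$ has diameter at least $r$ and meets the ball of radius $r$ around $y$. By Lemma 5, there are at most $3K_0\le K$ such records $u$, which proves (b). □

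**Theorem 2 (Fixed dimension).** *For every fixed $p$, an optimal 2-partition of $n$ records in $\mathbb R^p$ can be found in $O(n^2\log^2n)$ time.*

**Proof:** Build $\mathbf G$ by joining each record to its candidates. In addition, order the records that share a value, and join each to the next two. Use $SSE$ as the weight of edges and triangles. Each record contributes $O(1)$ edges, so every vertex set $U$ spans $O(|U|)$ edges.

For each record, the $(K+1)$-th smallest distance to a record, both overall and within each cone, can be found in $O(n)$ time. Conditions (a) and (b) can then be tested in constant time per pair. So $\mathbf G$ is built in $O(n^2)$ time.

Permuting records with equal values changes neither the loss nor the candidate relation. We may therefore assume that equal records in the same group of $P^{opt}$ are consecutive in their order. By Lemma 7, every group of $P^{opt}$ is then an edge or a triangle of $\mathbf G$. Thus $f(V)=SSE(P^{opt})$, and the sparse case of Theorem 1 applies. □

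## 6 A conditional lower bound

The minimum-weight triangle problem asks for the lightest triangle in a complete tripartite graph with parts of size $q$ and integer edge weights in $[0,W]$. Vassilevska Williams and Williams [24] showed that an $O(q^{3-\varepsilon})$ algorithm for it, for all polynomially bounded $W$, yields a truly subcubic algorithm for all-pairs shortest paths with polynomially bounded integer weights. No such algorithm is believed to exist.

**Theorem 3 (Lower bound).** *Suppose that, for some $\varepsilon>0$, optimal 2-microaggregation with $p=n$ and polynomially bounded integer attributes can be solved in $O(n^{3-\varepsilon})$ time. Then all-pairs shortest paths with polynomially bounded integer weights can be solved in $O(n^{3-\varepsilon'})$ time for some $\varepsilon'>0$.*

**Proof:** Take a minimum-weight triangle instance with optimum $w^*$. Give each part $q-1$ dummy vertices, for an odd total of $n=6q-3$ vertices. Put $\Omega=3W+3$, and define a symmetric matrix $\omega$ with zero diagonal as follows:

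- $\omega_{ij}$ is the given weight if $ij$ is an edge of the tripartite graph;
- $\omega_{ij}=0$ if one of $i,j$ is a dummy and the other is an original vertex of its part;
- $\omega_{ij}=\Omega$ for all other $i\ne j$.

For a partition $P$ into pairs and triples, let

$$\omega(P)=\sum_{G\in P}\frac1{|G|}\sum_{\{i,j\}\subseteq G}\omega_{ij}.$$

Among partitions with exactly one triple, the minimum of $\omega(P)$ is $w^*/3\le W$. Indeed, a triple is either a triangle of the given graph or contains an entry $\Omega$, which contributes at least $W+1$. The value $w^*/3$ is reached by taking an optimal triangle and pairing the other original vertices with dummies.

Let $L=n^2\Omega^2$. Take as records $x_i=Le_i-\omega_i\in\mathbb Z^n$, where $e_i$ is the $i$-th unit vector and $\omega_i$ is the $i$-th row of $\omega$. For $i\ne j$,

$$\|x_i-x_j\|^2=2L^2+4L\omega_{ij}+\|\omega_i-\omega_j\|^2,$$

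and the last term is at most $n\Omega^2$. By (1), a partition with $\ell$ triples satisfies

$$SSE(P)=\frac{n+\ell}{2}L^2+4L\,\omega(P)+\eta(P),\qquad 0\le\eta(P)\le L .$$

The number $\ell$ is odd and $L^2>4LW+L$, so an optimal partition has $\ell=1$. Therefore

$$\frac43Lw^*\le SSE(P^{opt})-\frac{n+1}2L^2\le\frac43Lw^*+L .$$

These bounds determine the integer $w^*$. The records are built in $O(n^2)$ time and have polynomially bounded attributes, so [24] completes the proof. □

## 7 Conclusion

For $k=2$, minimum information loss is attainable in $O(n^4+n^2p)$ time, where [6] guaranteed twice the minimum. With a fixed number of attributes, near-quadratic time suffices. The results are theoretical: the algorithm has not been implemented, and the constant in Theorem 2 grows at least exponentially with $p$. Two questions remain open:

i) What is the right exponent for unrestricted $p$? We have only placed it between 3 (conditionally) and 4. By the proof of Theorem 1, computing $f_1(B)$ in $O(|B|^3)$ time would reduce Steps 2 to 4 to $O(n^3)$.

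ii) Can exact 2-microaggregation in fixed dimension be done in subquadratic time, as it can for a single attribute [16]?
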